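# Optimal Linear LEQG Covariance Steering Is Proportional–Integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which causal linear controller steers a linear stochastic system between two Gaussian laws at the least exponential-of-quadratic cost. Unlike in the risk-neutral and the unconstrained problems, the answer is in general not a static gain. An optimal controller exists whenever the cost can be made finite, and it has at most as many states as the plant. Under a regularity condition, automatic for zero state weight or small risk parameter, it is a proportional–integral state feedback. For a fully actuated and fully excited plant, the number of integrators needed is then exactly the rank of the Lagrange multiplier. On the risk-averse side a matrix boundary value problem is necessary and sufficient for optimality, and we prove uniqueness. For every risk-seeking parameter, uniqueness can fail. Finally, nonlinear control does strictly better outside degenerate cases, so the risk-sensitive bridge between Gaussians is not solved by a linear controller.

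## I. Introduction

For a risk parameter $\theta\neq0$ and the system

$$dx_t=(A_tx_t+B_tu_t)\,dt+F_t\,dw_t,\qquad x_0\sim\mathcal N(0,\Sigma_0),\tag{1}$$

the linear exponential quadratic Gaussian (LEQG) covariance steering problem of Cherian, Isik and Halder [1] is

$$\inf_u\ J(u):=\frac1\theta\log\mathbb E\,e^{\theta C}\quad\text{subject to}\quad x_1\sim\mathcal N(0,\Sigma_1),\tag{2}$$

where $C:=\frac12\int_0^1(x_t^\top Q_tx_t+|u_t|^2)\,dt$. Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $w$ is a standard Wiener process in $\mathbb R^p$ independent of $x_0$. An input weight $R_t\succ0$ can be absorbed into $B_t$.

A static linear gain is optimal if the terminal constraint is removed [2], and also if $J$ is replaced by $\mathbb EC$ [3], [4]. Accordingly, [1] considers only memoryless feedback. We ask: *does the best linear controller for (2) need memory, and if so, how much?*

We allow every causal linear controller, including randomized ones. Let $\zeta_1,\zeta_2,\dots$ be independent standard normal *seeds*, independent of $(x_0,w)$. Let $\mathcal H_t$ be the closed linear span of the seeds and the components of $x_0$ and $w_s$, $s\le t$. Let $\mathcal F_t$ be the completed $\sigma$-field it generates, and put $\mathcal H:=\mathcal H_1$. The *linear controllers* form the Hilbert space

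$$\mathcal L:=\Big\{u:\ u_t\in\mathcal H_t^m,\ \ \mathbb E\int_0^1|u_t|^2dt<\infty\Big\}.$$

We call $u\in\mathcal L$ *feasible* if $\operatorname{Cov}(x_1)=\Sigma_1$. We call it *optimal* if its cost is finite and minimal among feasible linear controllers. Let $\theta^*$ be the supremum of those $\theta$ for which some feasible controller has finite cost. We will see that $\theta^*\in(0,\infty]$.

**Assumptions.**

- **A1.** $A,B,F$ are continuous, and $(A,B)$ is controllable on every subinterval of $[0,1]$.
- **A2.** $Q$ is continuous and $Q_t\succeq0$.
- **A3.** $\Sigma_0,\Sigma_1\succ0$.

The channels are *matched* if $FF^\top=BB^\top$. This is assumed only where stated.

**Related Works.** Risk-neutral covariance steering is due to Chen, Georgiou and Pavon [3]. Liu and Tsiotras [4] proved existence and uniqueness for arbitrary channels when $Q\equiv0$. Kumagai and Oguri [5] study the optimality of Markovian policies among history-affine ones under chance constraints.

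Proposition 1 of [1] states that (2) is solved by $u=-B^\top\hat\Pi x$, where $\hat\Pi$ solves Jacobson's Riccati equation with its boundary value tuned to reach $\Sigma_1$. Theorem 1 of [1] shows that this tuning is possible near $\theta=0$ for matched channels. Behjoo [6] does so for every $\theta<1$ in a case that decouples into scalar equations. He also observes that tuning places the multiplier inside the exponential, whereas the multiplier of (2) acts outside it, and he compares the two values to first order in $\theta$. He does not determine the optimizer of (2). Our results leave these solvability theorems intact, but contradict the optimality statement of [1].

The log-determinant form of the cost is familiar from minimum entropy control [7]. In mixed $H_2/H_\infty$ control, optimal state feedback can be necessarily dynamic [8], and optimal controllers can have infinite order [9]. A finite bound on the order is therefore not to be expected a priori. One step below, relating the forecast of $x_1$ to a costate, is analogous to the decoupling used in linear quadratic control of backward equations [10].

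**Contributions.** We

- prove existence for all $\theta<\theta^*$ and show that $n$ controller states suffice (Theorem 1);
- prove sufficiency and uniqueness results for $\theta>0$, and disprove uniqueness for every $\theta<0$ (Theorem 2);
- show that memory is necessary, and find the exact order under a rank condition (Theorem 3);
- construct a nonlinear controller that beats all linear ones (Theorem 4).

**Notations.** $\mathbb S^n$ is the set of symmetric matrices, $\varrho$ is the spectral radius, and $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$. The transition matrix of $A$ is $\Phi(s,t)$, and $\Phi_t:=\Phi(1,t)$. We put $z:=(Q^{1/2}x,u)$, so that $C=\frac12\|z\|^2$ in $L^2[0,1]$. Adding an input $v$ to $u$ changes $z$ by $z[v]$ and $x_1$ by $y[v]=\int_0^1\Phi_tB_tv_t\,dt$; both are deterministic linear maps of the path $v$. Time indices are often omitted.

## II. Main Results

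### A. The Optimality System

The unknowns are a multiplier $\Lambda\in\mathbb S^n$, a gain $G\in L^2([0,1];\mathbb R^{n\times p})$, an initial controller state $\nu_0\in\mathcal H_0^n$, and $n\times n$ matrix functions $\Pi,\Psi,P,Y,Z$, with $\Pi,P,Z$ symmetric. Abbreviate

$$\begin{gathered}D:=BB^\top-\theta FF^\top,\qquad \tilde A:=A-D\Pi,\qquad L:=\Psi F-PG,\\ U:=I+(\Lambda+\theta Z)P,\qquad V:=\Lambda\Psi-\theta Y\Pi.\end{gathered}\tag{3}$$

Let $\boldsymbol\Sigma$ be the $2n\times2n$ covariance of $(x_0,\nu_0)$ and let $W:=\operatorname{diag}(\Pi_0,P_0)$. The system consists of the backward equations

$$-\dot\Pi=A^\top\Pi+\Pi A+Q-\Pi D\Pi,\qquad\Pi_1=0,\tag{4a}$$

$$-\dot\Psi=\Psi\tilde A-\theta LF^\top\Pi,\qquad\Psi_1=I,\tag{4b}$$

$$-\dot P=\Psi BB^\top\Psi^\top-\theta PGG^\top P,\qquad P_1=0,\tag{4c}$$

the forward equations

$$\dot Y=Y\tilde A^\top-Z(\Psi D+\theta LF^\top)+GF^\top,\qquad\dot Z=GG^\top,\tag{5a}$$

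$$[\,Y_0\ \ Z_0\,]=[\,0\ \ I\,](I-\theta\boldsymbol\Sigma W)^{-1}\boldsymbol\Sigma,\qquad\theta\varrho(\boldsymbol\Sigma W)<1,\tag{5b}$$

and the conditions

$$UG=VF\ \text{ a.e.},\qquad U_0\nu_0=V_0x_0,\tag{6}$$

$$\operatorname{Cov}(\Psi_0x_0-P_0\nu_0)+\int_0^1LL^\top dt=\Sigma_1,\tag{7}$$

$$P_0U_0\succeq0.\tag{8}$$

The matrix $P_0U_0$ is symmetric. We call a solution *regular* if $P_0U_0\succ0$. Each solution defines a controller with state $\nu_t\in\mathbb R^n$:

$$u=-B^\top(\Pi x+\Psi^\top\nu),\qquad d\nu=G\,(dw-\theta h\,dt),\qquad h:=F^\top\Pi x+G^\top P\nu.\tag{9}$$

### B. Existence, Structure and Uniqueness

**Theorem 1.** *Assume A1–A3 and $\theta<\theta^*$.*

*(a) An optimal controller exists.*

*(b) Every optimal controller has the form (9) for a solution of (4)–(8). Its cost is*

$$J=-\frac1{2\theta}\log\det(I-\theta\boldsymbol\Sigma W)+\frac12\int_0^1\operatorname{tr}(F^\top\Pi F+G^\top PG)\,dt.\tag{10}$$

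*(c) For a regular solution, $U_t$ is invertible on $[0,1]$, and (9) is the proportional–integral state feedback*

$$\begin{aligned}u&=-B^\top\big[(\Pi+\Psi^\top U^{-1}V)\,x+\Psi^\top U^{-1}\xi\big],\\ \xi_t&=\theta\int_0^t\big[(Y\Pi+Z\Psi)Bu-YQx\big]ds.\end{aligned}\tag{11}$$

*The integrator state $\xi$ takes values in the range of $\Lambda$.*

*(d) Every solution is regular if $Q\equiv0$, and also if $|\theta|$ is sufficiently small.*

The law (11) uses neither the seeds nor a measurement of $w$. Setting $\theta=0$ turns off the integrators and leaves a static gain.

**Theorem 2.** *(a) Let $\theta>0$. The system (4)–(8) is solvable if and only if $\theta<\theta^*$, and every solution gives an optimal controller. All optimal controllers give the same law of $(Q^{1/2}x,u)$. If one solution is regular, then both the solution and the optimal controller are unique.*

*(b) For every $\theta<0$ there are $\Sigma_0,\Sigma_1\succ0$ such that the problem with $A=Q=0$ and $B=F=I_2$ has two optimal controllers with different laws.*

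### C. Memory and Nonlinearity

We say that $u\in\mathcal L$ has *order at most $k$* if there is a process $c_t\in\mathcal H_t^k$ such that $(x,c)$ is Markov for $(\mathcal F_t)$. Any linear compensator with $k$ states has this property.

We will see that $\Lambda=0$ forces $\nu\equiv0$. Hence $\Lambda\ne0$ unless $\Sigma_1$ is the one covariance produced by the unconstrained LEQG feedback $-B^\top\Pi x$.

**Theorem 3.** *Let $u$ be optimal, with multiplier $\Lambda$.*

*(a) If $B_1$ and $F_1$ have rank $n$, then the order of $u$ is at least $\operatorname{rank}\Lambda$. Equality holds in the regular case.*

*(b) If the channels are matched and $\det\Lambda\ne0$, then $u$ is not a static feedback.*

*(c) If the channels are matched, then $u$ is not of the form $-B^\top\hat\Pi x$ with $\hat\Pi$ solving the differential equation in (4a) and $\det\hat\Pi_1\neq0$. Consequently the controller of [1] is not optimal for Lebesgue-almost every $\Sigma_1$.*

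**Theorem 4.** *Let $u$ be optimal and suppose $\Lambda F_1\ne0$. Then some adapted nonlinear control achieves $x_1\sim\mathcal N(0,\Sigma_1)$ exactly, at a cost strictly below $J(u)$.*

## III. Proofs and Auxiliary Results

We first prove existence. Three lemmas then analyze controllers of the form (9), and we use them for both necessity and sufficiency. Controllability enters in two forms.

- **(C1)** If $\dot r=-A^\top r$ and $B^\top r=0$ on an interval, then $r=0$ there.
- **(C2)** If a continuous martingale $N$ satisfies $B_t^\top\Phi_t^\top N_t=0$ for a.e. $t\in(\tau,1)$, then $N=0$ on $[\tau,1]$.

To obtain (C2), condition on $\mathcal F_s$ and apply (C1) on $(s,1)$.

### A. The Tilted Measure and Existence

For $u\in\mathcal L$, define the Hilbert–Schmidt operator $T\eta:=\mathbb E[z\eta]$ on $\mathcal H$. The covariance operator of $z$ is $\mathcal K=TT^*$. Diagonalizing it gives

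$$J(u)=-\frac1{2\theta}\log\det(I-\theta\mathcal K)\quad\text{if }\theta\|\mathcal K\|<1,\tag{12}$$

and $J(u)=\infty$ otherwise.

When $J(u)<\infty$, put $\mathcal R:=(I-\theta\mathcal K)^{-1}\succ0$ and define the probability $d\tilde{\mathbb P}\propto e^{\theta C}d\mathbb P$. The same diagonalization shows that $\mathcal H$ remains a centered Gaussian space under $\tilde{\mathbb P}$, with the equivalent inner product given by $(I-\theta T^*T)^{-1}$. Thus $\tilde{\mathbb E}_t$ maps $\mathcal H$ into $\mathcal H_t$, and for $\alpha,\eta\in\mathcal H$,

$$\tilde{\mathbb E}[\alpha\eta]=\mathbb E[\alpha\eta]+\theta\big\langle\tilde{\mathbb E}[z\alpha],\mathbb E[z\eta]\big\rangle,\qquad\tilde{\mathbb E}[z\eta]=\mathcal R\,\mathbb E[z\eta].\tag{13}$$

The map $u\mapsto\mathcal K$ is continuous and quadratic with values in the trace class. So $J$ is smooth on the open set where it is finite, and

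$$J'(u)v=\mathbb E\langle\mathcal Rz,z[v]\rangle=\tilde{\mathbb E}\langle z,z[v]\rangle.\tag{14}$$

Feasible controllers exist. An input on $[1-\epsilon,1]$ can cancel the effect of $x_{1-\epsilon}$ on $x_1$, which leaves a covariance below $\Sigma_1$ when $\epsilon$ is small. A further input, linear in $x_0$, supplies the difference. By (12), $\theta^*>0$, and a feasible controller of finite cost exists exactly when $\theta<\theta^*$.

*Proof of Theorem 1(a).* Let $u^k$ be a minimizing sequence. We have $J\ge\frac12\operatorname{tr}\mathcal K$ for $\theta>0$, and $J\ge\frac1{2|\theta|}\log(1+|\theta|\operatorname{tr}\mathcal K)$ for $\theta<0$. So the sequence is bounded, and we may assume $u^k\rightharpoonup u$.

The limit may lose terminal covariance, which we restore with seeds. Put $r^k:=u^k-u$ and $y^k:=y[r^k]$. Weak convergence gives

$$\operatorname{Cov}(y^k)\to\Delta:=\Sigma_1-\operatorname{Cov}(x_1).$$

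Along a subsequence, $t\mapsto\mathbb E[r_t^k(y^k)^\top]$ converges weakly in $L^2$ to a matrix function $\bar v$ with $y[\bar v]=\Delta$. After relabeling the seeds, take $\eta\sim\mathcal N(0,\Delta)$ in $\mathcal H_0^n$ independent of $(x,u)$. Then $u^*:=u+\bar v\Delta^+\eta$, with $\Delta^+$ the pseudoinverse, is feasible.

Fix $g\in L^2$. Let $\beta:=\lim\mathbb E[\langle g,z[r^k]\rangle y^k]$ and $c:=\Delta^+\beta$. Expanding $\mathbb E(\langle g,z[r^k]\rangle-c^\top y^k)^2\ge0$ gives $\liminf\mathbb E\langle g,z[r^k]\rangle^2\ge\beta^\top\Delta^+\beta$. Hence

$$\liminf\langle g,\mathcal K^kg\rangle\ge\mathbb E\langle g,z\rangle^2+\beta^\top\Delta^+\beta=\langle g,\mathcal K^*g\rangle,$$

where $\mathcal K^*$ belongs to $u^*$. The $\mathcal K^k$ are uniformly bounded, so this holds uniformly on finite-dimensional spheres. By the min–max principle, the same inequality holds for each ordered eigenvalue. The cost (12) is the sum of a nonnegative increasing function of the eigenvalues. Fatou's lemma therefore gives $J(u^*)\le\liminf J(u^k)$. ∎

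Every $u\in\mathcal L$ can be written as $u_t=u^0_t+\int_0^tk(t,s)\,dw_s$, with $u_t^0\in\mathcal H_0^m$ and a deterministic square-integrable kernel $k$.

**Lemma 1.** *If $\theta<\theta^*$, then (4a) has a solution on $[0,1]$, and $\Pi\succeq0$.*

*Proof.* Equation (4a) is a Lyapunov equation with coefficient $A-\frac12D\Pi$ and forcing $Q$. So $\Pi\succeq0$ wherever it exists. For $\theta<0$ we have $D\succeq0$, and existence is classical.

For $\theta>0$, take $u$ with $\theta\|\mathcal K\|<1$ and suppose $\Pi$ exists on $[t,1]$. Given $a\in\mathbb R^n$, solve the linear Volterra system

$$\dot X=AX+Bv+F\phi,\quad X_t=a,\quad v_s=\int_t^sk(s,r)\phi_r\,dr,\quad\phi=\theta F^\top\Pi X.$$

The output $\bar z:=(Q^{1/2}X,v)$ is the free response to $a$ plus $T(\int_t^1\phi^\top dw)$. Thus $\|\bar z\|\le c|a|+\|\mathcal K\|^{1/2}\|\phi\|$, with $c$ independent of $t$. Moreover,

$$\tfrac d{ds}X^\top\Pi X=-|\bar z|^2+|v+B^\top\Pi X|^2+\theta^{-1}|\phi|^2 .$$

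Hence $a^\top\Pi_ta\le\|\bar z\|^2-\theta^{-1}\|\phi\|^2\le c'|a|^2$, with $c'$ independent of $t$. This excludes finite escape. ∎

### B. Controllers of the Form (9)

In this subsection $G\in L^2$ and $\nu_0\in\mathcal H_0^n$ are given, $(\Pi,\Psi,P)$ solves (4), and $u$ is defined by (9). We put $\tilde w:=w-\theta\int h\,dt$ and $\lambda:=\Pi x+\Psi^\top\nu$.

**Lemma 2.** *We have $P_t\succ0$ for $t<1$. The process $M:=\Psi x-P\nu$ satisfies $dM=L\,dw$. Hence $M_t=\mathbb E_tx_1$, and (7) is equivalent to feasibility.*

*The cost is finite if and only if $\theta\varrho(\boldsymbol\Sigma W)<1$. In that case (10) holds, $\tilde w$ is a $\tilde{\mathbb P}$-Wiener process, the solution of (5) is $Y=\tilde{\mathbb E}[\nu x^\top]$, $Z=\tilde{\mathbb E}[\nu\nu^\top]$, and*

$$\tilde{\mathbb E}\big[\langle z,z[v]\rangle+\nu_1^\top y[v]\big]=0\tag{15}$$

*for every adapted $v$, linear or not, with $\tilde{\mathbb E}\|v\|^2<\infty$.*

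*Proof.* Equation (4b) can be written as $-\dot\Psi=\Psi(A-BB^\top\Pi)+\theta PGF^\top\Pi$. Along $\dot a=-\frac\theta2GG^\top Pa$, equation (4c) gives

$$a_t^\top P_ta_t=\int_t^1|B^\top\Psi^\top a|^2ds.$$

So $P\succeq0$. If the integral vanishes, then $Pa=0$ on $[t,1]$ and $a$ is constant. Then $r=\Psi^\top a$ satisfies the hypotheses of (C1), so $a=0$.

Itô's formula and (4) give $dM=L\,dw$ and

$$d\tfrac12(x^\top\Pi x+\nu^\top P\nu)=h^\top dw-\tfrac12\big[|z|^2+\theta|h|^2-\operatorname{tr}(F^\top\Pi F+G^\top PG)\big]dt.\tag{16}$$

Therefore $e^{\theta C}$ is the product of a constant, the factor $\exp\frac\theta2(x_0^\top\Pi_0x_0+\nu_0^\top P_0\nu_0)$, and the stochastic exponential of $\theta\int h^\top dw$. The last factor is a martingale, because $h$ is Gaussian and Novikov's condition holds on short intervals. This proves the finiteness criterion, (10) and (5b). By Girsanov's theorem, $\tilde w$ is a $\tilde{\mathbb P}$-Wiener process.

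Since $h=F^\top\lambda-L^\top\nu$, we have

$$\begin{gathered}dx=(Ax-D\lambda-\theta FL^\top\nu)\,dt+F\,d\tilde w,\qquad d\nu=G\,d\tilde w,\\ d\lambda=-(A^\top\lambda+Qx)\,dt+(\Pi F+\Psi^\top G)\,d\tilde w.\end{gathered}\tag{17}$$

The first line gives (5a). For (15), integrate $\lambda$ by parts against the state response to $v$, using $u=-B^\top\lambda$ and $\lambda_1=\nu_1$. ∎

For the rest of this subsection the cost is finite and $\Lambda\in\mathbb S^n$.

**Lemma 3.** *Condition (6) holds if and only if*

$$\tilde{\mathbb E}[\nu_1\eta]=\Lambda\,\mathbb E[x_1\eta]\quad\text{for all }\eta\in\mathcal H.\tag{18}$$

*In that case $\xi:=U\nu-Vx$ satisfies*

$$\xi_t=-\theta\int_0^t\Theta_sz_s\,ds,\qquad\Theta:=\tilde{\mathbb E}[\nu z^\top]=\big[\,YQ^{1/2},\ -(Y\Pi+Z\Psi)B\,\big],\tag{19}$$

*and both $\nu$ and $\xi$ take values in the range of $\Lambda$.*

*Proof.* For $\eta=\int\phi^\top dw=\int\phi^\top(d\tilde w+\theta h\,dt)$, the two sides of (18) are

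$$\int(G+\theta Y\Pi F+\theta ZPG)\phi\,dt\qquad\text{and}\qquad\int\Lambda L\phi\,dt.$$

They agree for all $\phi$ exactly when $UG=VF$.

For $\eta\in\mathcal H_0$, apply (13) to the time-zero density found after (16). This gives

$$\tilde{\mathbb E}[\nu_1\eta]=\tilde{\mathbb E}[\nu_0\eta]=\mathbb E\big[(\nu_0+\theta Y_0\Pi_0x_0+\theta Z_0P_0\nu_0)\eta\big].\tag{20}$$

The right side equals $\Lambda\mathbb E[M_0\eta]$ for all such $\eta$ exactly when $U_0\nu_0=V_0x_0$.

Now write $\xi=\nu+\theta(Y\Pi x+ZP\nu)-\Lambda M$. By (6), $\xi_0=0$ and $\xi$ has no martingale part. By (4), (5a) and (17), the $\tilde{\mathbb P}$-drift of $Y\Pi x+ZP\nu$ is

$$-\Theta z+(G+\theta Y\Pi F+\theta ZPG)h=-\Theta z+\Lambda Lh.$$

The $\tilde{\mathbb P}$-drift of $M$ is $\theta Lh$, and (19) follows.

Finally, if $\Lambda c=0$, then (18) gives $c^\top\nu_1=0$. Hence $c^\top\nu$, $c^\top\Theta$ and $c^\top\xi$ vanish identically. ∎

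For deterministic inputs define

$$\mathcal Q_0(v,v'):=\langle z[v],\mathcal Rz[v']\rangle,\qquad\mathcal Q(v):=\mathcal Q_0(v,v)+y[v]^\top\Lambda y[v].$$

**Lemma 4.** *The matrix $S:=P_0^{-1}+\theta Z_0$ is positive definite. The form $\mathcal Q$ is nonnegative if and only if $P_0U_0\succeq0$. It is positive on all $v\ne0$ if and only if $P_0U_0\succ0$.*

*Proof.* Take a standard normal $\eta\in\mathcal H_0$ independent of $(x_0,\nu_0)$. Replace $\nu_0$ by $\nu_0+\epsilon a\eta$, keeping $G$ fixed. The control becomes $u+\epsilon v_a\eta$, where $v_a$ is deterministic and $y[v_a]=-P_0a$ by Lemma 2.

Apply (15) to the perturbed controller in the direction $v\eta$, and evaluate the two terms by (13) and (20). Dividing by $\epsilon$ and letting $\epsilon\to0$ yields

$$\mathcal Q_0(v_a,v)=-(a+\theta Z_0P_0a)^\top y[v]=y[v_a]^\top S\,y[v].$$

Since $\mathcal Q_0$ is positive definite, taking $v=v_a$ shows that $S\succ0$. Given any $v$, choose $a$ with $y[v_a]=y[v]$. Then

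$$\mathcal Q(v)=y[v]^\top(S+\Lambda)y[v]+\mathcal Q_0(v-v_a,v-v_a).$$

The lemma follows, because $P_0U_0=P_0(S+\Lambda)P_0$. ∎

### C. Proof of Theorem 1(b)–(d)

Let $u\in\mathcal L$ be optimal. No structure is assumed at this point.

*Step 1: the multiplier.* The derivative of $u\mapsto\operatorname{Cov}(x_1)$ is onto $\mathbb S^n$. Indeed, if $\Lambda'\in\mathbb S^n$ annihilates its range, then $B_t^\top\Phi_t^\top\Lambda'\mathbb E_tx_1=0$. By (C2), $\Lambda'x_1=0$, so $\Lambda'=0$.

Hence $u$ is stationary for the Lagrangian $J+\frac12\mathbb E[x_1^\top\Lambda x_1]$ for some $\Lambda\in\mathbb S^n$. The Hessian of this Lagrangian is nonnegative on the tangent space of the constraint.

Define $\nu_1\in\mathcal H^n$ by (18), using the Riesz theorem, and set

$$\nu_t:=\tilde{\mathbb E}_t\nu_1,\qquad\lambda_t:=\tilde{\mathbb E}_t\Big[\Phi_t^\top\nu_1+\int_t^1\Phi(s,t)^\top Q_sx_s\,ds\Big].\tag{21}$$

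By (14), stationarity reads $\tilde{\mathbb E}\int(u+B^\top\lambda)^\top v\,dt=0$ for all $v\in\mathcal L$. So $u=-B^\top\lambda$.

*Step 2: the noise under $\tilde{\mathbb P}$.* Let $X(t,s)$ solve $\partial_tX=AX+Bk$ with $X(s,s)=F_s$, and put $L_s:=X(1,s)$. Then $M_t:=\mathbb E_tx_1$ satisfies $dM=L\,dw$. Define

$$h_s:=\tilde{\mathbb E}_s\int_s^1\big[X(t,s)^\top Q_tx_t+k(t,s)^\top u_t\big]dt.$$

After conditioning, the integrand equals $-\partial_t\big(X(t,s)^\top\tilde{\mathbb E}_s\lambda_t\big)$. Therefore $h=F^\top\lambda-L^\top\nu$.

For $\alpha\in\mathcal H_r$ and $t>r$, (13) gives

$$\tilde{\mathbb E}[\alpha(w_t-w_r)]=\theta\int_r^t\tilde{\mathbb E}[\alpha h_s]\,ds.$$

So $\tilde w:=w-\theta\int h\,dt$ is a $\tilde{\mathbb P}$-martingale, and hence a Wiener process by Lévy's theorem.

The martingale representation property survives an equivalent change of measure, with $w$ replaced by its martingale part $\tilde w$ [11, Ch. III]. Thus $d\nu=G\,d\tilde w$. The integrand $G\in L^2$ is deterministic, because the Gaussian martingale $(\nu,\tilde w)$ has deterministic brackets.

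*Step 3: reduction to $n$ states.* The first line of (17) now holds, and by (21) the $\tilde{\mathbb P}$-drift of $\lambda$ is $-(A^\top\lambda+Qx)$. Take $\Pi$ from Lemma 1, and define $\Psi$ by the linear equation (4b) with the $L$ of Step 2. Then $e:=\lambda-\Pi x-\Psi^\top\nu$ has $\tilde{\mathbb P}$-drift $-\tilde A^\top e$, and $e_1=0$. Hence $e\equiv0$.

Define

$$P_t:=\int_t^1\big[\Psi BB^\top\Psi^\top-\theta(\Psi F-L)(\Psi F-L)^\top\big]ds.$$

Using $e\equiv0$, we obtain

$$d(\Psi x-M)=\dot P\nu\,dt+(\Psi F-L)\,d\tilde w.$$

So $\Psi x-M-P\nu$ is a $\tilde{\mathbb P}$-martingale that vanishes at $t=1$, and it therefore vanishes identically. Its martingale part gives $PG=\Psi F-L$.

This proves (4) and (9). Lemmas 2 and 3 now give (5), (6), (7) and (10).

*Step 4: the sign condition.* Take $\eta$ as in Lemma 4 and a deterministic $v$. The direction $v\eta$ is tangent to the constraint. Adding $\epsilon v\eta$ to $u$ adds $\epsilon^2z[v]\otimes z[v]$ to $\mathcal K$. The Hessian of the Lagrangian in this direction is therefore $\mathcal Q(v)$. Lemma 4 gives (8), which completes (b).

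*Step 5: the proportional–integral form.* For $t<1$ we have $U=(P^{-1}+\theta Z+\Lambda)P$, and

$$\tfrac d{dt}(P^{-1}+\theta Z)=P^{-1}\Psi BB^\top\Psi^\top P^{-1}\succeq0.$$

Regularity means $S+\Lambda\succ0$, so $U_t$ is invertible for $t<1$. Also $U_1=I$. Substituting $\nu=U^{-1}(Vx+\xi)$ in (9) and using Lemma 3 proves (c).

*Step 6: regularity.* The second condition in (6) can be written as

$$(S+\Lambda)M_0=\Xi x_0,\qquad\Xi:=S\Psi_0+\theta Y_0\Pi_0.$$

Since $\Sigma_0\succ0$, the solution is regular whenever $\Xi$ is invertible. If $Q\equiv0$, then $\Xi=S\Phi_0$ is invertible.

For general $Q$, (7) bounds $L$ in $L^2$ and bounds $\operatorname{Cov}(M_0)$. Let $\theta\to0$ and use (4) with $PG=\Psi F-L$. Uniformly over solutions, $\Psi_0$ and $P_0$ converge to the transition matrix and the controllability Gramian of the unconstrained risk-neutral closed loop. Both limits are invertible. So the covariance of $\nu_0=P_0^{-1}(\Psi_0x_0-M_0)$ stays bounded, as do $Y_0$ and $Z_0$. Hence $\Xi$ has an invertible limit, which proves (d). ∎

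**Remark 1.** Regularity can fail, because randomization can help. Take $n=1$, $A=F=0$, $B=1$, $Q=4$, $\Sigma_0=\Sigma_1=1$ and $\theta=1/3$. The least value of $C$ for given endpoints is

$$\tfrac12\big[\tanh(1)(x_0+x_1)^2+\coth(1)(x_0-x_1)^2\big].$$

The law (11) would give $x_1=\pm x_0$, and then $J=\infty$ because $4\tanh1>3$. Steering to an independent seed has finite cost because $2\coth1<3$.

### D. Proof of Theorem 2

(a) By Lemma 2, a solution gives a feasible $u$ of finite cost, so $\theta<\theta^*$. The converse is Theorem 1.

Let $u'=u+v$ be feasible with finite cost. For $\theta>0$, the function (12) is strictly convex in $\mathcal K$, with gradient $\frac12\mathcal R$. Both controllers have the same terminal covariance, so

$$\begin{aligned}J(u')-J(u)&\ge\tfrac12\operatorname{tr}\mathcal R(\mathcal K'-\mathcal K)+\tfrac12\mathbb E\big[(x_1')^\top\Lambda x_1'-x_1^\top\Lambda x_1\big]\\&=\mathbb E\big[\langle\mathcal Rz,z[v]\rangle+x_1^\top\Lambda y[v]\big]+\tfrac12\mathbb E\,\mathcal Q(v).\end{aligned}$$

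The first term of the last line vanishes by (14), (15) and (18). The second is nonnegative by Lemma 4, applied pathwise. Hence $u$ is optimal.

If $u'$ is also optimal, strict convexity gives $\mathcal K'=\mathcal K$, and $\mathcal Q(v)=0$ almost surely. In the regular case this forces $v=0$. The controller also determines the solution. It determines $M$ and $L$, then $\Psi$ and $P$ by (4), then $G,\nu,Y,Z$ by Lemma 2, and finally $\Lambda$ by (18).

(b) Let $\Sigma_0=sI$ and $\Sigma_1=\operatorname{diag}(4s+1,\ s/4+1)$, and put

$$N=\begin{bmatrix}8/5&-6/5\\3/10&2/5\end{bmatrix}.$$

Then $NN^\top=\operatorname{diag}(4,1/4)$, and $N-I$ has rank one. The control $u=(N-I)x_0$ is feasible and costs $\frac1{2|\theta|}\log(1+9|\theta|s/4)$.

Suppose that the law of a feasible $u$ is invariant under $(u^1,u^2)\mapsto(u^1,-u^2)$. Then $\mathcal K$ is block diagonal. Its $i$th block has norm at least

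$$\operatorname{Var}\int_0^1u^i\,dt\ \ge\ \Big(\sqrt{(\Sigma_1)_{ii}}-\sqrt{s+1}\Big)^2,$$

which grows linearly in $s$ for both $i$. So $J(u)\ge\frac1{|\theta|}\log s-O(1)$, and $u$ is not optimal when $s$ is large. The problem is invariant under this reflection. An optimal controller and its mirror image are thus two optimal controllers with different laws. ∎

### E. Proof of Theorem 3

Put $\Omega_t:=\int_0^t\Theta\Theta^\top ds$. By (19) and the $\tilde{\mathbb P}$-martingale property of $\nu$,

$$\tilde{\mathbb E}[\xi_t\nu_t^\top]=-\theta\,\Omega_t.\tag{22}$$

The kernels of $\Omega_t$ decrease in $t$. By continuity they equal $\mathcal N:=\ker\Omega_1$ for $t$ near $1$.

Next, $\mathbb E[x_t(w_t-w_{t-\epsilon})^\top]=\epsilon F_t+o(\epsilon)$, whereas $\mathbb E[\xi_t(w_t-w_{t-\epsilon})^\top]=o(\epsilon)$. Hence, for $t>0$,

$$a^\top\xi_t=b^\top x_t\ \text{ a.s.}\quad\Longrightarrow\quad F_t^\top b=0.\tag{23}$$

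Finally, if $(x,c)$ is Markov, then $M_t$ is a linear function of $(x_t,c_t)$. For $t<1$ the same is then true of $\nu_t=P_t^{-1}(\Psi_tx_t-M_t)$ and of $\xi_t$.

(a) Let $a\in\mathcal N$. Continuity of $\Theta$ gives $B_1^\top Z_1a=0$. So $a^\top\nu_1=0$, and $\Lambda a=0$ by (18).

For $t$ near $1$, a relation $a^\top\xi_t=b^\top x_t$ forces $b=0$ by (23), and then $a\in\mathcal N\subset\ker\Lambda$ by (22). The components of $(x_t,\xi_t)$ thus span a space of dimension at least $n+\operatorname{rank}\Lambda$. If $u$ has order at most $k$, this dimension is at most $n+k$. The upper bound in the regular case is Theorem 1(c).

(b) Suppose $u$ is static. Then $\xi_t=H_tx_t$ for $t<1$. By (22) and (23), $H_tY_t^\top=-\theta\Omega_t$ and $H_tF_t=0$. By (18), $Y_1=\Lambda\Sigma_1$. So on some interval $(\tau,1)$ the matrix $Y_t$ is invertible and

$$\operatorname{range}B_t=\operatorname{range}F_t\subset\ker H_t=Y_t^\top\mathcal N.$$

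Take $a\perp\mathcal N$ and put $r_t:=Y_t^{-1}a$. Then $B^\top r=0$ and $F^\top r=0$, so (5a) gives $\dot r=-A^\top r$. By (C1), $a=0$. Thus $\Theta\equiv0$.

Since $z_t$ is linear in $x_t$ and $Y_t$ is invertible, it follows that $z=0$ on $(\tau,1)$. Then (21) and (C2) give $\nu=0$ there. This contradicts the invertibility of $Y$.

(c) Suppose $u=-B^\top\hat\Pi x$ with $\det\hat\Pi_1\ne0$. Then $\nu_0=Nx_0$ for some matrix $N$. Let $Na=0$, and put $\bar x_t:=\tilde{\mathbb E}[x_t\mid x_0=a]$. The corresponding conditional mean of $\nu_t$ is zero. So (17) gives $\dot{\bar x}=\tilde A\bar x$, and (9) gives $B^\top\hat\Pi\bar x=B^\top\Pi\bar x$.

The difference $\Delta:=\hat\Pi-\Pi$ solves $-\dot\Delta=\tilde A^\top\Delta+\Delta\tilde A-\Delta D\Delta$. For $r:=\Delta\bar x$ we have $B^\top r=0$. Matching gives $Dr=0$, and hence $\dot r=-A^\top r$. By (C1), $\hat\Pi_1\bar x_1=0$, so $a=0$.

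Thus $N$ is invertible. Since $\nu_0$ lies in the range of $\Lambda$, we get $\det\Lambda\neq0$, contradicting (b).

Finally, the terminal covariance of $-B^\top\hat\Pi x$ is a smooth function of $\hat\Pi_1$ on an open subset of $\mathbb S^n$. It maps the null set $\{\det\hat\Pi_1=0\}$ to a null set. ∎

### F. Proof of Theorem 4

We rotate two Gaussian coordinates of $x_1$ through an angle that depends on the past. This preserves the law of $x_1$ but changes the cost to first order.

Near $t=1$ the matrix $U$ is invertible. So $G=U^{-1}VF$, $L$ and $h$ are continuous there, with

$$G_1=\Lambda F_1\ne0,\qquad L_1=F_1,\qquad h_1=0.$$

By (18), $F_1^\top\nu_1$ is not the zero random vector. Choose $\tau_0<1$ such that on $[\tau_0,1]$ this continuity holds and $F_1^\top\nu_t$ is not zero.

We claim that $h$ does not vanish identically on $(\tau_0,1)$. If it did, (16) would make $\int_{\tau_0}^1|z|^2dt$ measurable with respect to $\mathcal F_{\tau_0}$. A Gaussian vector of constant norm is deterministic, so $z$ itself would be $\mathcal F_{\tau_0}$-measurable. Then (21) gives $B_t^\top\Phi_t^\top(\nu_t-\nu_{\tau_0})=0$. By (C2), $G=0$ on $(\tau_0,1)$, a contradiction.

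Fix $\tau\in(\tau_0,1)$ with $h_\tau\neq0$. On $[\tau,1]$ consider the functions

$$f_t:=L_t^\top\nu_\tau,\qquad g_t:=\tilde{\mathbb E}_\tau h_t.$$

They are continuous in $t$ and linear in $(x_\tau,\nu_\tau)$. Pick a point in the support of $(x_\tau,\nu_\tau)$ at which $f_1\ne0$ and $g_\tau\ne0$. Since $g_1=0$, the two functions are linearly independent at that point. They remain so on $[\tau,\tau']$ for some $\tau'<1$. Let $\phi_1,\phi_2$ be an orthonormal basis of their span in $L^2[\tau,\tau']$.

Put $\eta_i:=\int\phi_i^\top dw$ and $a_i:=\int L\phi_i\,dt$. Then

$$x_1=a_1\eta_1+a_2\eta_2+x',$$

where $(\eta_1,\eta_2)$ is standard normal and independent of $(x',\mathcal F_\tau)$.

Choose deterministic inputs $v_i$ supported in $[\tau',1]$ with $y[v_i]=a_i$. For an event $E\in\mathcal F_\tau$, define the adapted control

$$u^\epsilon:=u+\mathbf 1_E\big[(\cos\epsilon-1)(v_1\eta_1+v_2\eta_2)+\sin\epsilon\,(v_1\eta_2-v_2\eta_1)\big].$$

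On $E$ it rotates $(\eta_1,\eta_2)$ in the expression for $x_1$. The terminal law is therefore still $\mathcal N(0,\Sigma_1)$.

The strict inequality $\theta\|\mathcal K\|<1$ permits differentiation under the expectation. By (15),

$$\tfrac d{d\epsilon}J(u^\epsilon)\big|_{\epsilon=0}=-\tilde{\mathbb E}[\mathbf 1_E\chi],\qquad\chi:=\tilde{\mathbb E}_\tau\big[\nu_1^\top(a_1\eta_2-a_2\eta_1)\big].$$

Conditional covariances are deterministic, and $\tilde{\mathbb E}_\tau\eta_i=\theta\langle g,\phi_i\rangle$. Hence

$$\chi=\text{const}+\theta\big(\langle f,\phi_1\rangle\langle g,\phi_2\rangle-\langle f,\phi_2\rangle\langle g,\phi_1\rangle\big).$$

The bracket is a quadratic form in $(x_\tau,\nu_\tau)$ that is nonzero at the chosen point. So $\chi$ is not almost surely zero. For a suitable $E$ and a small $\epsilon$ of suitable sign, $J(u^\epsilon)<J(u)$. ∎

## IV. An Exactly Solvable Example

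Take $n=1$, $A=Q=0$, $B=F=1$, $\theta=1$, $\Sigma_0=16/21$ and $\Sigma_1=4/21$. Then $\Pi=0$ and $\Psi=1$, and $Y$ does not enter the other equations. Put

$$\Lambda=21,\quad L_t=(64-63t)^{-1/3},\quad G=21L^2,\quad P=\frac{1-L}{G},\quad Z=21L,\quad\nu_0=G_0x_0.$$

Since $\dot L=21L^4$, we have $-\dot P=1-(PG)^2$ and $\dot Z=G^2$. Also $U=L^{-2}$, which gives (6) and (8). Condition (5b) holds because $\operatorname{Var}\nu_0=21/16$ and $P_0\operatorname{Var}\nu_0=3/4$. Condition (7) reads $\frac1{21}+\frac3{21}=\frac4{21}$.

By Theorem 2, the unique optimal linear controller and its cost are

$$u_t=-21L_t^2\Big(x_t+\int_0^tL_su_s\,ds\Big),\qquad J=\log2+\tfrac12(3-\log4)=\frac32 .$$

For comparison, a static gain $u=-k_tx$ has cost

$$-\tfrac12\log(1-\Sigma_0q_0)+\tfrac12\int_0^1q\,dt,\qquad-\dot q=(k-q)^2,\quad q_1=0,$$

and this cost is infinite if $\Sigma_0q_0\ge1$. Here the controller of [1] is a constant gain $k>0$, for which $q_0=k^2/(1+k)$. Its terminal variance is a convex combination of $\Sigma_0$ and $1/(2k)$, so $k>21/8$. Then $\Sigma_0k^2>2k>1+k$. That controller therefore has infinite cost, while the optimal cost is $3/2$.

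The controller of [1] need not be optimal even among static gains. For $\Sigma_0=\Sigma_1=1/2$ it is $k\equiv1$. At this gain the first variations are

$$\delta J=\tfrac13\int_0^1(1+t)\,\delta k_t\,dt,\qquad\delta\operatorname{Var}(x_1)=-\int_0^1e^{2(t-1)}\delta k_t\,dt.$$

They are not proportional, so a nearby feasible gain is cheaper.

## V. Concluding Remarks

The cost in (2) is differentiated under the tilted measure, while the terminal constraint is imposed under the original one. Identity (18) converts between the two, and (19) shows that the conversion takes at most $n$ running integrals. These integrals are the memory of the optimal linear controller.

Two questions remain open. For $\theta<0$ we have shown only that (4)–(8) is necessary, so its solutions must be compared through (10). Theorem 4 shows that nonlinear control improves on the linear optimum, but it does not identify the best nonlinear controller or the size of the improvement.
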